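\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{defi}{\sc Definition}[section]
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}{\sc Lemma}[section]

\begin{document}

\title{The price of distribution uncertainty for the slope in upper expectation regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In upper expectation regression, each error is drawn from a law picked at random from an unknown class. The slope can then often be estimated far more accurately than by least squares. We determine how much of this gain can be guaranteed without knowing the class. The loss is the largest squared Hellinger distance between the error density and its shifts by at most the estimation error. With $N$ observations, $p\le N$ covariates and a known density, its optimal order is $p/N$ up to a logarithm.

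We assume a linear model, errors independent of isotropic log-concave covariates, and bounds polynomial in $N$ on the slope and on the variation of the error density. For unknown classes of at most $L$ unimodal laws, the minimax loss is, up to a factor $\log^2N$,
$$\frac pN+\frac{p^{1/2}}{N^{5/6}}\quad\text{if } L=1,\qquad\qquad \frac pN+\frac{(pL^2)^{1/4}}{N^{3/4}}\quad\text{if } 2\le L\le\sqrt{pN}.$$
One two-step estimator attains both rates without knowing $L$. It searches a grid of size exponential in $p$. With no shape assumption, it matches up to a logarithm the known-density benchmark of the least favourable density in a shrinking neighbourhood of the true one. The exponent $5/6$ is also exact for the centre of a symmetric unimodal law.

\medskip
{\it Running head:} The price of distribution uncertainty.
\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_N,Y_N)$ be independent observations from the model
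\begin{equation}\label{model}
Y_i=\beta^TX_i+\varepsilon_i ,
\end{equation}
where $X_i\in\mathbb R^p$ is independent of $\varepsilon_i$. Lin, Dong, Song and Zhu (2014) studied this model under distribution uncertainty. In their setting $\varepsilon_i$ has density $f_{T_i}$, the class $\mathscr F=\{f_1,\dots,f_L\}$ is unknown, and the latent labels $T_i$ are independent with unknown probabilities $\pi_1,\dots,\pi_L$. Their target is the upper expectation regression
$$\mathbb E[Y|X]=\beta^TX+\overline\mu,\qquad \overline\mu=\max_tE_{f_t}[\varepsilon].$$

The data depend on the class only through the mixture $f=\sum_t\pi_tf_t$. Hence $\overline\mu$ is not identified without further assumptions (Example 1 below), whereas $\beta$ always is. Lin et al.\ argued that least squares should give way to a method that finds the informative part of the sample. In one of their experiments the laws are unimodal and the mixture is multimodal, and their slope estimator has about one fifth of the mean squared error of centred least squares. Much larger gains are possible, since a single jump of $f$ improves the rate from $N^{-1/2}$ to $N^{-1}$. This leaves two problems.

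\begin{itemize}
\item[{\it 1)}] Attainable accuracy. A statistician who knows $\mathscr F$ and the $\pi_t$ can exploit every feature of $f$. How close can one come without this knowledge? Does a class of several laws cost more than one unknown law?
\item[{\it 2)}] Usable information. Which features of $f$ can be learned from the sample and then used for the slope?
\end{itemize}

For a fixed density with finite Fisher information, ignorance of $f$ is asymptotically free (Stone 1975, Bickel 1982). These results are not uniform in $f$. Finite-sample results for a location parameter were given by Gupta, Lee and Price (2023) and Kao, Xu and Zhang (2024). The closest work is that of Compton and Valiant (2025), who take as benchmark the Hellinger modulus of Donoho and Liu (1991). They showed that it is nearly attainable for mixtures of symmetric log-concave laws with a common centre, but not for all symmetric unimodal laws. Compton and Schramm (2026) obtained upper and lower bounds for adaptive linear regression in terms of the same modulus. General methods that estimate $\beta$ and $f$ together (Baraud, Birg\'e and Sart 2017) pay for estimating $f$, which costs $N^{-2/3}$ in squared distance even for bounded monotone densities on an interval (Birg\'e 1987). To our knowledge, the exact cost of ignorance was not known even for one unimodal law and one covariate.

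We solve problem 1) for classes of unimodal laws, up to logarithms. The design is assumed isotropic and log-concave, and $\|\beta\|$ and the variation of $f$ are assumed to be at most a power of $N$. No symmetry, continuity or moment condition is placed on the errors. In the Hellinger loss of Section 2, the rate is $p/N$ when $f$ is known. When $f$ is unknown, it is
\begin{equation}\label{rate}
r(N,p,L)=\frac pN+\begin{cases}p^{1/2}N^{-5/6},&L=1,\\[2pt](pL^2)^{1/4}N^{-3/4},&2\le L\le\sqrt{pN}.\end{cases}
\end{equation}
Thus, for fixed $p$ and $L$, matching an informed statistician who has $n$ observations takes about $n^{6/5}$ observations if there is one law, and about $n^{4/3}$ as soon as there are two. Distribution uncertainty changes the exponent. Both costs disappear, up to logarithms, once $p^3\ge L^2N$. For problem 2) we prove a bound that needs no shape assumption: whatever information is common to all densities that fit the residuals on every interval can be used.

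Section 2 sets up the benchmark and gives two examples. Section 3 describes the estimator and states its optimality. Section 4 treats the cost of missing labels and the model without covariates. All proofs are collected in the Appendix.

\section{Definition of the benchmark and motivation}

\subsection{Definition of the benchmark}

A density is unimodal if it is nondecreasing to the left of some point and nonincreasing to its right. Write $H(f,g)=\|\sqrt f-\sqrt g\|_2$, $\tau_zf=f(\cdot-z)$ and $f(I)=\int_If$. Let $V(f)$ be the total variation of the function $f$.

\begin{defi}
$\mathscr U_L$ is the set of mixtures of at most $L$ unimodal densities. For a density $f$ put
$$\omega_f(\delta)=\sup_{|z|\le\delta}H^2(f,\tau_zf).$$
The loss of an estimate $b$ of $\beta$ is $\omega_f(\|b-\beta\|)$.
\end{defi}

A bound on this loss is a separate bound on $\|b-\beta\|$ for each $f$. For small $\delta$, $\omega_f(\delta)$ has order $\delta^2/\sigma^2$ for a normal law with variance $\sigma^2$, and order $\delta$ for a fixed uniform law. We use the following conditions.

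\begin{itemize}
\item[{\it C1}.] The pairs $(X_i,\varepsilon_i)$ are independent and identically distributed. The error has density $f$ and is independent of $X_i$. The vector $X_i$ has a log-concave density, mean zero and identity covariance. Also $N\ge3$ and $p\le N$.
\item[{\it C2}.] $\|\beta\|\le K$ and $f\in\mathscr D=\{\text{densities } g: V(g)\le K\}$, where $K=N^A$ for a known $A\ge1$.
\end{itemize}

Condition {\it C1} covers standardized normal covariates, and the estimator does not use the design density. Condition {\it C2} allows $\beta$ to be put on a grid. Its second part holds if all $f_t$ are unimodal and bounded by $K/2$. The quantities $f$, $p$ and $L$ may vary with $N$. Throughout, $c$ and $C$ are positive constants that depend at most on $A$.

\begin{theorem}\label{known}
Assume C1, and let $f$ be known.
\begin{itemize}
\item[(i)] Under C2, some estimator has loss at most $Cp\log N/N$ with probability at least $1-C/N$.
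\item[(ii)] Let $f$ be any density and let $\delta>0$ satisfy $\omega_f(\delta)\le cp/N$. Then every estimator $\widetilde\beta$ has
$\sup_{\|\beta\|\le\delta}P(\|\widetilde\beta-\beta\|\ge c\delta)\ge1/7$.
\end{itemize}
\end{theorem}

So $p/N$ is the right benchmark at every single density. Bounds of this type are not the novelty here; see Le Cam (1986) and Compton and Schramm (2026). A proof is included to cover our conditions.

\subsection{Motivation}

Let $\phi$ be the standard normal density.

{\it Example 1.} Cut $\phi$ at a point $x$ and normalize the two pieces. They form a class of two unimodal laws whose mixture is $\phi$. Its upper expectation is $\phi(x)/\int_x^\infty\phi$, which takes every positive value as $x$ varies. The law of the data does not change. $\Box$

{\it Example 2.} Let $\kappa(x)=x+1$ on $(-1,0)$, $\kappa(x)=x-1$ on $[0,1)$ and $\kappa=0$ elsewhere. Divide $[1,2]$ into $M$ equal cells. Let $U_1,\dots,U_M$ be independent, with $U_j$ uniform on the middle half of cell $j$. For $0\le a\le1/40$ and $0<w\le1/(4M)$, put
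\begin{equation}\label{teeth}
f_U(x)=\phi(x)+a\sum_{j=1}^M\kappa\Big(\frac{x-U_j}w\Big).
\end{equation}
This density has $M$ teeth, each with a downward jump. If $0<z\le w$, then $f_U(x)-f_U(x+z)\ge a$ on each interval $(U_j-z,U_j)$. Since $f_U\le1$,
\begin{equation}\label{teethloss}
\omega_{f_U}(\delta)\ge\tfrac14Ma^2\min(\delta,w).
\end{equation}
The jumps are valuable to someone who knows where they are. If $Na^2w\le1$, however, the sample cannot locate them.

With one unimodal law the teeth must be wide, because the descent of $\phi$ has to offset their rising sides. With two laws, one can supply the rises and the other the falls. The teeth can then be narrow, and so can be taller without being seen. This produces the two exponents in (\ref{rate}). The use of randomly placed steps to defeat adaptation is due to Compton and Valiant (2025). $\Box$

The example suggests two steps. The first uses the features of $f$ that can be located. The second uses features that are visible only in aggregate.

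\section{Methodology and theoretical properties}

Let $\mathscr B$ be a $(KN^2)^{-1}$-net of the ball $\{\|b\|\le K\}$ with at most $(3K^2N^2)^p$ points. Let $b^*$ be a point of $\mathscr B$ nearest to $\beta$. Put
$$n=\lfloor N/3\rfloor,\qquad \Lambda=\log(|\mathscr B|^2K^2N^3)\le Cp\log N,\qquad \zeta_N=C_0\sqrt{\log N/N},$$
where $C_0$ is a large absolute constant. Both steps remove candidates from $\mathscr B$.

\subsection{First step: tests between uncertainty sets}

For two laws on the line define
$$d(f,g)=\sup_I\big|\sqrt{f(I)}-\sqrt{g(I)}\big|,$$
where $I$ ranges over all intervals, bounded or not. Let $\widehat f_b$ be the empirical law of the residuals $Y_i-b^TX_i$, $2n<i\le3n$. To the candidate $b$ we attach the convex set
$$\mathscr G(b)=\{g\in\mathscr D: d(g,\widehat f_b)\le\zeta_N/2\},$$
and we remove $b$ if this set is empty.

Now fix $X_1,\dots,X_{2n}$. Let $\mathcal P_b$ be the set of laws of a pair $(i,Y)$ in which $i$ is uniform on $\{1,\dots,2n\}$ and $Y-b^TX_i$ is independent of $i$, with density in $\mathscr G(b)$. This set is convex. Let $\mathbb E_b=\sup_{P\in\mathcal P_b}E_P$ be its upper expectation. Let $h(b,b')$ be the Hellinger distance between the sets $\mathcal P_b$ and $\mathcal P_{b'}$. The next lemma is a form of the theorem of Le Cam (1986) and Birg\'e (1984) on testing convex sets.

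\begin{lemma}\label{lecam}
There is a bounded function $\psi=\psi_{b,b'}$ such that $\mathbb E_b[e^{\psi}]$ and $\mathbb E_{b'}[e^{-\psi}]$ are both at most $1-h^2(b,b')/4$.
\end{lemma}

We remove $b$ if
\begin{equation}\label{test1}
\sum_{i=1}^{2n}\psi_{b,b'}(i,Y_i)>\Lambda\quad\text{for some } b'\ne b\text{ with }\mathscr G(b')\neq\emptyset .
\end{equation}

\begin{theorem}\label{local}
Assume C1 and C2. With probability at least $1-C/N$, the point $b^*$ survives the first step, and for every survivor $b$ there is $g\in\mathscr D$ with
$$d(f,g)\le\zeta_N\qquad\text{and}\qquad\omega_g(\|b-\beta\|)\le Cp\log N/N .$$
\end{theorem}

No shape condition is needed here. Up to a logarithm, a survivor meets the benchmark of Theorem \ref{known} for the least favourable density within distance $\zeta_N$ of $f$. This is in the spirit of the least informative distribution of Huber (1964) and of the lower confidence bounds for Fisher information of Donoho (1988). In particular, every survivor satisfies
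\begin{equation}\label{interval}
\big|\sqrt{f(I)}-\sqrt{f(I+z)}\big|\le C\sqrt{p\log N/N}\quad\text{for all intervals $I$ and all }|z|\le\|b-\beta\| .
\end{equation}

For one unimodal law, the following inequality takes us back from $g$ to $f$. It is the source of the exponent $5/6$.

\begin{lemma}\label{unimodal}
Let $f$ be a unimodal density and $g$ any density. Suppose that $d(f,g)\le\zeta$ and $H(g,\tau_\delta g)\le\eta$, where $\delta>0$ and $0<\zeta\le\eta\le1/2$. Then
$$\omega_f(\delta)\le C\{\eta^2\log(1/\eta)+\eta\,\zeta^{2/3}\}.$$
\end{lemma}

\subsection{Second step: rank tests}

For distinct $b,b'\in\mathscr B$ put $v=b'-b$. For $i\le n$ define
$$D_i=\frac{v^T(X_i-X_{n+i})}{\|v\|},\qquad S_i=\operatorname{sign}D_i,\qquad R_i=Y_i-b^TX_i-\min(v^TX_i,v^TX_{n+i}).$$
If $b=\beta$, exchanging $X_i$ and $X_{n+i}$ shows that $S_i$ is a fair sign independent of $(R_i,|D_i|)$. If instead $b'=\beta$, then
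\begin{equation}\label{alt}
R_i=\varepsilon_i+\|v\|\max(D_i,0),
\end{equation}
so the signs are related to the order of the $R_i$.

Let $\theta\le1/4$ be a small absolute constant. A {\it window} is an interval $W_z=[z,z+\theta]$, where $z\in[0,1/2]$ is a multiple of $(K^2N)^{-1}$. For a given window, consider the indices with $|D_i|\in W_z$ and keep the first $m$ of them, where $m$ is the largest available power of two. List their signs in increasing order of $R_i$. This gives a vector $S\in\{-1,1\}^m$. Windows with fewer than two indices are ignored.

For a set $J$ of Haar basis vectors of $\mathbb R^m$, let $P_J$ be the projection onto their span. For $\ell=2,4,\dots,m$, let $\Pi_\ell$ average over consecutive blocks of length $\ell$, and put $Q_\ell=\Pi_\ell-\ell^{-1}\mathrm{Id}$. We say that $S$ {\it passes} if, for all $J$ and $\ell$,
\begin{equation}\label{test2}
\|P_JS\|^2\le C_1(|J|\log N+\Lambda),\qquad |S^TQ_\ell S|\le C_1\big(\sqrt{m\Lambda/\ell}+\Lambda\big).
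\end{equation}
Here $C_1$ is a large absolute constant. Combining a sparse and a quadratic statistic in this way follows Lepski and Spokoiny (1999), who treated inhomogeneous signals in Gaussian noise.

\begin{lemma}\label{signs}
Let $2\le m\le N$ be a power of two, and let $S$ be a vector of $m$ independent signs with mean $\rho$. Outside an event of probability $e^{-\Lambda}$ the following hold. If $\rho=0$, then $S$ passes. If $S$ passes, then for every $\widetilde\rho\in\mathbb R^m$ with $\sum_i|\widetilde\rho_{i+1}-\widetilde\rho_i|\le V$,
$$\|\rho\|^2\le C\big\{\|\rho-\widetilde\rho\|^2+\Lambda+V\sqrt{\log N}+(V^2m\Lambda\log N)^{1/4}\big\}.$$
\end{lemma}

A mixture of two unimodal densities can have any number of modes. Nevertheless, we show that under (\ref{alt}) with $f\in\mathscr U_L$, the conditional mean of $S$ is close to a vector of variation $CL\log N$.

\subsection{The algorithm and its optimality}

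The procedure is as follows.

{\it Step 1.} Form the sets $\mathscr G(b)$. Remove $b$ if $\mathscr G(b)$ is empty or if (\ref{test1}) holds.

{\it Step 2.} Remove $b$ if (\ref{test2}) fails for some $b'\ne b$ and some window.

{\it Output.} Let $\widehat\beta$ be any remaining candidate, and let $\widehat\beta=0$ if none remains.

The procedure does not use $L$. The main result is the following.

\begin{theorem}\label{main}
Assume C1 and $1\le L\le\sqrt{pN}$. Let $r=r(N,p,L)$ be given by (\ref{rate}).
\begin{itemize}
\item[(i)] For all $\beta$ and $f\in\mathscr U_L$ satisfying C2,
$$P\big\{\omega_f(\|\widehat\beta-\beta\|)\le C\,r\log^2N\big\}\ge1-C/N .$$
\item[(ii)] For every estimator $\widetilde\beta$, even one that knows $L$ and the law of $X$, there are $\beta$ and $f\in\mathscr U_L$ satisfying C2 with
$$P\big\{\omega_f(\|\widetilde\beta-\beta\|)\ge c\,r\big\}\ge1/7 .$$
\end{itemize}
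\end{theorem}

The proof also shows that, for every $f\in\mathscr D$, the point $b^*$ survives both steps with probability at least $1-C/N$. Hence $\widehat\beta$ has the guarantee of Theorem \ref{local} as well.

To see the effect in Euclidean terms, take $p=1$. At the densities used for (ii), an informed statistician has error $O_p(N^{-2/3}\log N)$ if $L=1$ and $O_p(N^{-3/4}\log N)$ if $L=2$. Without knowledge of the density, no estimator can guarantee better than $N^{-1/2}$ in either case.

\section{Extension and discussion}

Lin et al.\ (2014) sought to imitate a statistician who also knows which observations come from which law. The loss that corresponds to knowing both the laws and the labels is
$$\omega^{\rm lab}(\delta)=\sum_{t=1}^L\pi_t\,\omega_{f_t}(\delta).$$
This benchmark is much harder to approach.

\begin{theorem}\label{labels}
Assume C1 and C2, and let $\mathscr F$ consist of $L\ge2$ unimodal laws. Put $r'=\min(1,L\sqrt{p/N})$. Then $\omega^{\rm lab}(\|\widehat\beta-\beta\|)\le Cr'\sqrt{\log N}$ with probability at least $1-C/N$. For every estimator $\widetilde\beta$ there is such a model in which $\omega^{\rm lab}(\|\widetilde\beta-\beta\|)\ge cr'$ with probability at least $1/7$.
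\end{theorem}

Next consider the model without covariates. If the class has one member and it is symmetric, then its centre is identified, and equals $\overline\mu$ whenever the mean exists. The following theorem gives the exact exponent behind the impossibility result of Compton and Valiant (2025).

\begin{theorem}\label{location}
Let $Y_i=\mu+e_i$, $i\le N$, where $|\mu|\le K$ and the $e_i$ are independent with an unknown even unimodal density $f\in\mathscr D$. Some estimator $\widehat\mu$ satisfies $\omega_f(|\widehat\mu-\mu|)\le C(\log N/N)^{5/6}$ with probability at least $1-C/N$ in every such model. For every estimator $\widetilde\mu$ there is such a model in which $\omega_f(|\widetilde\mu-\mu|)\ge cN^{-5/6}$ with probability at least $1/7$.
\end{theorem}

Several questions remain. The upper and lower bounds differ by logarithms. The range $L>\sqrt{pN}$ and nonlinear regression functions are not covered by Theorem \ref{main}. The grid has $N^{O(p)}$ points, so the results describe statistical limits and do not give a fast algorithm. No numerical study is reported.

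\section{Appendix: Proofs}

\noindent{\it Preliminaries.} The function $\sqrt{\omega_g}$ is subadditive, and $H^2(g,\tau_zg)\le\|g-\tau_zg\|_1\le V(g)|z|$. Let $\nu_g$ be the probability measure with density proportional to the squared modulus of the Fourier transform of $\sqrt g$. Then $H^2(g,\tau_zg)=2\int(1-\cos z\xi)\,\nu_g(d\xi)$. Consequently
\begin{equation}\label{fourier}
\omega_g(\delta)\le4\int\min(1,\delta^2\xi^2)\,\nu_g(d\xi),\qquad \nu_g\{|\xi|>\Xi\}\le\omega_g(2/\Xi).
\end{equation}
The second bound follows by averaging over $z\in[0,2/\Xi]$.

Under {\it C1}, each $D_i$ has an even log-concave density $q$ with variance $2$. Thus $c\le q(0)\le C$ (Lov\'asz and Vempala 2007). If $q(1)=q(0)e^{-\lambda}$, then $q(x)\le q(0)e^{-\lambda x}$ for $x\ge1$, and the variance forces $\lambda\le C$. With concavity of $\log q$, this gives
\begin{equation}\label{design}
q\ge c\ \text{ on }[-1,1],\qquad \log q\ \text{ is $C$-Lipschitz on }[0,3/4].
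\end{equation}

Under {\it C2}, the laws of the sample under $(\beta,f)$ and $(b^*,f)$ differ by at most $NK\|\beta-b^*\|\le1/N$ in total variation. Also $\omega_g(\|\beta-b^*\|)\le N^{-2}$ for all $g\in\mathscr D$. In the upper bounds we may therefore assume that $\beta=b^*\in\mathscr B$. When bounding a loss we may also assume that $\Lambda\le cn$ with $c$ small, since otherwise the bounds follow from $\omega_f\le2$.

\medskip
\noindent{\it Proof of Lemma \ref{lecam}.} If $h=h(b,b')=0$, take $\psi=0$. Otherwise define $B$ by $e^{-B}=h^2/4$. For $P\in\mathcal P_b$ and $P'\in\mathcal P_{b'}$, truncate $\frac12\log(dP'/dP)$ at $\pm B$. The resulting $\psi$ satisfies
$$E_Pe^\psi+E_{P'}e^{-\psi}\le2\int\sqrt{dP\,dP'}+2e^{-B}\le2(1-h^2/4).$$
The left side is affine in $(P,P')$. It is convex and weak$^*$ lower semicontinuous in $\psi$ on the weak$^*$ compact set $\{\|\psi\|_\infty\le B\}$. By the minimax theorem of Fan (1953), one $\psi$ works for all pairs. Adding a constant to $\psi$ makes $\mathbb E_b[e^\psi]$ and $\mathbb E_{b'}[e^{-\psi}]$ both equal to their geometric mean, which is at most $1-h^2/4$. $\Box$

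\medskip
\noindent{\it Proof of Theorem \ref{local}.} The Vapnik--Chervonenkis relative deviation inequalities for intervals (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) give $d(\widehat f_\beta,f)\le\zeta_N/2$ with probability at least $1-1/N$. On this event $f\in\mathscr G(\beta)$, and every $g\in\mathscr G(\beta)$ has $d(f,g)\le\zeta_N$. Condition on the observations with $i>2n$, on this event, and on all the covariates.

By the inequality between geometric and arithmetic means, any bounded $\psi$ satisfies
$$E\exp\sum_{i=1}^{2n}\psi(i,Y_i)=\prod_{i=1}^{2n}Ee^{\psi(i,Y_i)}\le\big(\mathbb E_\beta[e^\psi]\big)^{2n}.$$
Take $\psi=\psi_{\beta,b'}$. By Markov's inequality, $b'$ removes $\beta$ with probability at most $e^{-\Lambda}$. Next take $\psi=-\psi_{b,\beta}$. Then $\beta$ fails to remove $b$ with probability at most $\exp\{\Lambda-nh^2(b,\beta)/2\}$. So, outside an event of probability $2|\mathscr B|e^{-\Lambda}$, $\beta$ survives and every survivor has $h^2(b,\beta)<4\Lambda/n$.

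Let $b\ne\beta$ be a survivor. Put $\delta=\|b-\beta\|$ and $z_i=(\beta-b)^TX_i$. There are $g\in\mathscr G(\beta)$ and a density $g'$ with $\sum_{i\le2n}H^2(\tau_{z_i}g,g')\le8\Lambda$. Define $D_i$ as in Section 3.2 with $b'=\beta$, so that $z_i-z_{n+i}=\delta D_i$. The triangle inequality gives
\begin{equation}\label{paired}
\frac1n\sum_{i=1}^nH^2(g,\tau_{\delta D_i}g)\le\frac{16\Lambda}n .
\end{equation}

We claim that, with probability at least $1-C/N$, for all $b\ne\beta$,
\begin{equation}\label{cosine}
\frac1n\sum_{i=1}^n(1-\cos sD_i)\ge c\min(1,s^2)\qquad\text{for }|s|\le2K^2N .
\end{equation}
For $|s|\le1$ it is enough that a fixed fraction of the $|D_i|$ lie in $[1/2,1]$. For $|s|\ge1$, the variable $(1-\cos sD_i)1\{|D_i|\le1\}$ has mean at least $c$ by (\ref{design}), and it is $1$-Lipschitz in $s$. Apply Hoeffding's inequality on a grid of values of $s$ with constant mesh. The total failure probability is at most $C|\mathscr B|K^2Ne^{-cn}\le C/N$, which proves the claim.

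Finally use (\ref{fourier}) with $\Xi=KN$, together with (\ref{cosine}), (\ref{paired}) and $\delta\le2K$. We obtain $\omega_g(\delta)\le C\Lambda/n+8/N$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{known}.} For (i), repeat the last proof with $\mathscr G(b)=\{f\}$.

For (ii), rescale so that $\delta=1$, and put $\omega=\omega_f(1)$. Then $H^2(f,\tau_zf)\le(1+|z|)^2\omega$. Let $p_0$ be a large absolute constant. If $p\le p_0$, compare the slope $0$ with a unit vector. The squared Hellinger distance between the two sample laws is at most $4N\omega\le1/4$ for small $c$, and the two-point bound applies.

Let $p>p_0$. Let $\bar f$ be the convolution of $f$ with $\frac12e^{-|x|}$. Then $\tau_z\bar f\le e^{|z|}\bar f$, and $H^2(f,\bar f)\le C\omega$ by convexity. Put $\alpha=\int(f-4\bar f)_+$, so that $\alpha\le4H^2(f,\bar f)\le C\omega\le1/2$. Write
$$f=(1-\alpha)g_0+\alpha g_1,\qquad g_0=\min(f,4\bar f)/(1-\alpha)\le8\bar f .$$
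We use the bound $KL(P\|Q)\le(2+\log\|dP/dQ\|_\infty)H^2(P,Q)$ (Birg\'e and Massart 1998). Since $H^2(g_0,f)\le2\alpha$, it gives
$$KL(\tau_zg_0\|\bar f)\le C(1+|z|)^3\omega .$$

Give $\beta$ the prior $N(0,\mathrm{Id}/(4p))$. Reveal the set $O$ of indices whose error came from $g_1$, the observations in $O$, and the projection of $\beta$ on the span of their covariates. By Markov's inequality, $|O|\le p/2$ with probability at least $1/2$. Fix such a set $O$.

The hidden part of $\beta$ is then normal in at least $p/2$ dimensions. So every ball of a small absolute radius $c_1$ has conditional prior mass at most $e^{-p}$. The conditional mutual information between $\beta$ and the other observations is at most
$$N\,E\,KL(\tau_{\beta^TX}g_0\|\bar f)\le CN\omega,$$
because standardized log-concave variables have bounded third moments. By Fano's inequality, $\|\widetilde\beta-\beta\|<c_1$ has conditional probability at most $(CN\omega+\log2)/p\le1/4$. Since $P(\|\beta\|>1)\le1/100$, the event $\{\|\widetilde\beta-\beta\|\ge c_1,\ \|\beta\|\le1\}$ has probability at least $3/8-1/100$. $\Box$

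\medskip
\noindent{\it Proof of Lemma \ref{unimodal}.} Rescale and translate so that $\delta=1$ and $0$ is a mode of $f$. Put $u=\sqrt f$. For an interval $I$ and an integer $k$,
\begin{equation}\label{shift}
\big|\sqrt{f(I)}-\sqrt{f(I+k)}\big|\le2\zeta+\big\|\sqrt g-\sqrt{g(\cdot+k)}\big\|_{L^2(I)}\le(|k|+2)\eta .
\end{equation}
Taking $I=[0,\infty)$ and $k=1$ gives $u(1)^2\le f([0,1])\le6\eta$. Fix $z\in[0,1]$. We bound the integral of $\{u(x)-u(x+z)\}^2$ over three regions.

{\it The region $x\ge1$.} Put $a_j=u(j)-u(j+1)\ge0$ for $j\ge1$. The integral is at most $\sum_j(a_j+a_{j+1})^2\le4\sum_ja_j^2$. For an integer $h\ge1$ let $I_l=[lh,(l+1)h)$, and for $l\ge1$ let $\alpha_l=u(lh)-u((l+1)h)$. Monotonicity and (\ref{shift}) give
$$\sqrt h\,\alpha_l\le\sqrt{f(I_{l-1})}-\sqrt{f(I_{l+1})}\le2\zeta+\gamma_l,\qquad \gamma_l=\big\|\sqrt g-\sqrt{g(\cdot+2h)}\big\|_{L^2(I_{l-1})}.$$
Moreover $\sum_l\gamma_l^2\le(2h\eta)^2$. If $\sqrt h\,\alpha_l\ge4\zeta$, then $\sqrt h\,\alpha_l\le2\gamma_l$. Hence
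\begin{equation}\label{drops}
\sum_{l\ge1:\ \alpha_l\ge4\zeta/\sqrt h}\alpha_l^2\le16h\eta^2 .
\end{equation}
With $h=1$, this shows that the terms with $a_j\ge4\zeta$ contribute at most $16\eta^2$ to $\sum_ja_j^2$.

For $h=4,16,64,\dots$ put $a=4\zeta/\sqrt h$, and let $E_h$ be the sum of $a_j^2$ over those $j$ with $a\le a_j<2a$. These groups cover all the remaining nonzero terms. The indices $j<h$ contribute at most $4a^2h\le64\eta^2$ to $E_h$. Every other index of the group lies in a block $I_l$ with $l\ge1$ and $\alpha_l\ge a$, and such a block contributes at most $2a\alpha_l\le2\alpha_l^2$. So $E_h\le48h\eta^2$ by (\ref{drops}). On the other hand, $E_h\le2a\,u(1)\le C\zeta\sqrt{\eta/h}$. The two bounds are geometric in $h$ and balance at $h\asymp\zeta^{2/3}/\eta$. Therefore $\sum_hE_h\le C\eta\zeta^{2/3}$.

{\it The region $x\le-2$} is treated in the same way, by reflection.

{\it The region $-2<x<1$.} Let $y=\min\{u(-2),u(2)\}\le1$. By reflection we may assume that $y=u(2)$. The integral is at most $4\int_{-2}^2(u-y)^2$. For $s>0$, the set $G_s=\{x\in[-2,2]:u(x)>y+s\}$ is an interval, and $u\le y$ on $G_s+4$. By (\ref{shift}),
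$$\sqrt{f(G_s)}-y\sqrt{|G_s|}\le6\eta .$$
Thus $|G_s|\le36\eta^2/s^2$. Since $u\ge2y$ on $G_1$, we also have $f(G_1)\le144\eta^2$. Therefore
$$\int_{-2}^2(u-y)^2\le144\eta^2+\int_0^12s\min(4,36\eta^2/s^2)\,ds\le C\eta^2\log(1/\eta).\qquad\Box$$

\medskip
\noindent{\it Proof of Lemma \ref{signs}.} The vector $\xi=S-\rho$ has independent, centred and bounded coordinates. Outside an event of probability $e^{-\Lambda}$, the bounds (\ref{test2}) hold with $\xi$ in place of $S$, and $|\rho^TQ_\ell\xi|\le C\|\rho\|\sqrt\Lambda$ for all $\ell$. We justify the three bounds in turn.

For the first, apply Hoeffding's inequality on a $1/2$-net of the unit sphere in the span of $J$, and sum over the at most $N^{|J|}$ sets of each size. For the second, $Q_\ell$ has zero diagonal, operator norm at most $1$ and squared Frobenius norm at most $m/\ell$. The Hanson--Wright inequality (Rudelson and Vershynin 2013) then gives $|\xi^TQ_\ell\xi|\le C(\sqrt{xm/\ell}+x)$ with probability at least $1-2e^{-x}$. The third is Hoeffding's inequality. The unions over $\ell$ are absorbed because $\Lambda\ge\log N$. In particular, $S$ passes if $\rho=0$.

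Suppose that $S$ passes, and put $E=\Lambda+\|\rho-\widetilde\rho\|^2$. Then $\|P_J\widetilde\rho\|^2\le C_2(|J|\log N+E)$ for every $J$, with $C_2$ absolute. Let $J$ index the Haar coefficients of $\widetilde\rho$ whose squares exceed $2C_2\log N$. It follows that $\|P_J\widetilde\rho\|^2\le2C_2E$. The Haar coefficients on blocks of length $\ell'$ have absolute sum at most $V\sqrt{\ell'}$. Summing over dyadic $\ell'\le\ell$, and treating the coefficients in $J$ separately, we get
$$\|\rho-\Pi_\ell\rho\|^2\le C\big(E+V\sqrt{\ell\log N}\big).$$
The quadratic bounds give
$$(1-1/\ell)\|\rho\|^2-\|\rho-\Pi_\ell\rho\|^2=\rho^TQ_\ell\rho\le C\big(\sqrt{m\Lambda/\ell}+\Lambda+\|\rho\|\sqrt\Lambda\big).$$
Hence $\|\rho\|^2\le C(E+V\sqrt{\ell\log N}+\sqrt{m\Lambda/\ell})$ for each $\ell=2,4,\dots,m$. Choose $\ell$ nearest to $\sqrt{m\Lambda}/(V\sqrt{\log N})$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}(i).} When $b=\beta$, each vector $S$ consists of independent fair signs. By Lemma \ref{signs}, a union bound and Theorem \ref{local}, $\beta$ survives both steps with probability at least $1-C/N$. This holds for every $f\in\mathscr D$.

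For $L=1$, apply Theorem \ref{local} and Lemma \ref{unimodal} with $\zeta=\zeta_N$ and $\eta=C\sqrt{p\log N/N}$. Every survivor has loss at most
$$C\big\{p\log^2N/N+p^{1/2}(\log N/N)^{5/6}\big\}.$$

Now let $L\ge2$. Fix $b\ne\beta$, take $b'=\beta$, and put $\delta=\|b-\beta\|\le2K$. Let $k_z$ be the conditional density of $\delta|D_i|$ given $|D_i|\in W_z$, and let $g_z=f*k_z$. By (\ref{alt}), a retained sign is fair, and $R_i$ has density $f$ if $S_i=-1$ and density $g_z$ if $S_i=1$.

{\it (a) One window carries the loss.} We claim that
\begin{equation}\label{window}
\omega_f(\delta)\le C\max_zH^2(f,g_z)+C/N .
\end{equation}
Since $\omega_f(\delta)\le4\omega_f(\delta/2)$ and $V(f)\le K$, some grid point $z\in[0,1/2]$ has
$$H(f,\tau_{\delta z}f)\ge\tfrac12\sqrt{\omega_f(\delta)}-\sqrt{2/N}.$$
Let $\bar g_z$ be the convolution of $f$ with the uniform law on $\delta W_z$. Then $\bar g_z=\tau_{\delta z}\bar g_0$, so
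$$H(f,\tau_{\delta z}f)\le H(f,\bar g_z)+H(f,\bar g_0).$$
By (\ref{design}), $k_z$ is at least $1-C\theta$ times the uniform density on $\delta W_z$. Joint convexity of $H^2$ then gives $H^2(g_z,\bar g_z)\le C\theta\,\omega_f(\delta)$, and likewise for $z=0$. For a small absolute $\theta$, this proves (\ref{window}). Fix a maximizing window and drop the index $z$.

{\it (b) The mean of the signs has small variation.} Given the retained $R_i$, the signs are independent with means $\rho(R_i)$, where $\rho=(g-f)/(g+f)$. Put
$$\gamma=K^{-8},\qquad\widetilde\rho=(g-f)/(g+f+\gamma).$$
Write $f=\sum_th_t$ with $h_t=\pi_tf_t\le K$. The density $k$ is log-concave, and convolution with a log-concave density preserves unimodality (Ibragimov 1956). So each $h_t*k$ is unimodal and at most $K$.

The partial derivatives of $\widetilde\rho$ with respect to $f$ and $g$ are at most $2/(f+g+\gamma)$ in absolute value. Change the $2L$ summands $h\in\{h_t,h_t*k\}$ one at a time. This gives
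$$|\widetilde\rho(x)-\widetilde\rho(x')|\le2\sum_h\big|\log(h(x)+\gamma)-\log(h(x')+\gamma)\big| .$$
Hence $V(\widetilde\rho)\le8L\log(1+K/\gamma)\le CL\log N$.

A retained $R_i$ has density $(f+g)/2$, so
$$E|\rho-\widetilde\rho|(R_i)\le\sum_t\int\min(\gamma,|h_t-h_t*k|).$$
The set $\{h_t>\sqrt\gamma\}$ is an interval of length at most $\gamma^{-1/2}$. Its $\delta$-neighbourhood contributes at most $\sqrt\gamma+2\delta\gamma$ to the integral. Outside this neighbourhood we may replace $h_t$ by $\min(h_t,\sqrt\gamma)$, whose variation is at most $2\sqrt\gamma$. The contribution there is at most $2\delta\sqrt\gamma$. Since $L\le N\le K$, we get $E|\rho-\widetilde\rho|(R_i)\le C/N$.

{\it (c) Conclusion.} By (\ref{design}), $m\ge cn$ outside an event of probability $e^{-cn}$. We have $E\rho^2(R_i)\ge H^2(f,g)/2$, and both $\rho^2$ and $|\rho-\widetilde\rho|$ take values in $[0,1]$. By Bernstein's inequality, outside an event of probability $2e^{-\Lambda}$,
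$$\sum_i\rho^2(R_i)\ge\tfrac14mH^2(f,g)-C\Lambda,\qquad\sum_i(\rho-\widetilde\rho)^2(R_i)\le C\Lambda,$$
where the sums run over the retained indices. Apply Lemma \ref{signs} given the $R_i$, use (\ref{window}), and take a union bound over $b$. With probability at least $1-C/N$, every survivor of Step 2 satisfies
$$N\omega_f(\delta)\le C\big\{p\log N+L\log^{3/2}N+(pL^2N)^{1/4}\log N\big\}.$$
The condition $L\le\sqrt{pN}$ gives $L\le(pL^2N)^{1/4}$, which finishes the proof. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{main}(ii).} Draw the error density as in (\ref{teeth}), with $Na^2w\le1$. The error vector then has density $F(e)=E\prod_{i\le N}f_U(e_i)$.

{\it (a) The Fisher information of $F$.} We show that
\begin{equation}\label{fisher}
\int\frac{\|\nabla F\|^2}F\le\mathcal I:=CN(1+M^2a^2),
\end{equation}
where we take $C\ge1$. By symmetry it suffices to consider $\partial_1F$. The region $e_1\notin[1,2]$ contributes at most $1$ to $\int(\partial_1F)^2/F$.

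Let $e_1$ lie in cell $j$. Since $(x,y)\mapsto x^2/y$ is convex, we may fix all $U_l$ with $l\ne j$ and average over $U_j$ only. Call this average $F_j$. Let $B(x)$ be the value of $\prod_{i\ge2}f_U(e_i)$ at $U_j=x$, and let $B(x)=0$ outside the range of $U_j$. Put $\bar B=E\,B(U_j)$ and $\kappa_w=\kappa(\cdot/w)$. Then
$$F_j=\phi(e_1)\bar B+2Ma\,(B*\kappa_w)(e_1)\ge c\bar B .$$
Because $V(\kappa_w)=4$, the function $B*\kappa_w$ is Lipschitz, and its derivative has $L^2$ norm at most $4\|B\|_2$. It vanishes at the ends of the cell. In particular, $F$ is positive and locally Lipschitz. Since $\|B\|_2^2=E\,B^2(U_j)/(2M)$,
$$\int_{\text{cell }j}\frac{(\partial_1F_j)^2}{F_j}\,de_1\le\frac CM\Big\{\bar B+M^2a^2\,\frac{E\,B^2(U_j)}{\bar B}\Big\}.$$

Let $U'$ be $U$ with $U_j$ replaced by an independent copy $U'_j$. By Jensen's inequality, $1/\bar B\le E\{1/B(U_j')\}$. The densities $f_U$ and $f_{U'}$ differ by at most $2a$, on a set of length at most $4w$ where both exceed $c$. Therefore
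$$\int\frac{B^2(U_j)}{B(U_j')}\,de_2\cdots de_N=\Big\{1+\int\frac{(f_U-f_{U'})^2}{f_{U'}}\Big\}^{N-1}\le e^{CNa^2w}\le C .$$
Summing over the $M$ cells proves (\ref{fisher}).

{\it (b) The estimation error.} We use Assouad's argument. Let $\beta$ be uniform on $\{0,\mathcal I^{-1/2}\}^p$ and independent of $U$. Then $\|\beta\|\le1$. Each column $x$ of the design matrix has independent entries with mean $0$ and variance $1$. For two slopes that differ in one coordinate, the squared Hellinger distance between the sample laws is thus at most
$$\mathcal I^{-1}E\big\|x^T\nabla\sqrt F\big\|_2^2=\mathcal I^{-1}\big\|\nabla\sqrt F\big\|_2^2\le1/4 .$$
Their total variation distance is at most $1/2$. So the vertex nearest to $\widetilde\beta$ gets each coordinate wrong with probability at least $1/4$. It follows that at least $p/8$ coordinates are wrong with probability at least $1/7$. Hence there are values of $\beta$ and $U$ for which
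\begin{equation}\label{assouad}
P\Big\{\|\widetilde\beta-\beta\|\ge\frac{c\sqrt{p/N}}{1+Ma}\Big\}\ge\frac17 .
\end{equation}

{\it (c) The choice of parameters.} With $a=0$ we have $f_U=\phi$ and $\omega_\phi(\delta)=2(1-e^{-\delta^2/8})$. This gives the lower bound $cp/N$, which suffices if $p^3\ge L^2N$. Assume from now on that $p^3<L^2N$.

For $L=1$ take $M=\lceil N^{1/3}\rceil$, $w=1/(4M)$ and $a=1/(40M)$. Then $Na^2w\le1$. The teeth rise with slope $a/w=0.1$, while $\phi'<-0.1$ on $[1,2]$. So $f_U$ is unimodal. By (\ref{teethloss}) and (\ref{assouad}), with probability at least $1/7$ the loss is at least
$$cM^{-1}\min(\sqrt{p/N},M^{-1})\ge c\,p^{1/2}N^{-5/6}.$$

For $L\ge2$ take
$$M=\lceil(pL^2N)^{1/4}\rceil\ge L,\qquad a=\frac L{400M},\qquad w=\frac{\sqrt{p/N}}{8L}.$$
Then $a\le1/40$, $Na^2w\le1$ and $Mw\le\frac14\{p^3/(L^2N)\}^{1/4}\le1/4$. By (\ref{teethloss}) and (\ref{assouad}), with probability at least $1/7$ the loss is at least
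$$cMa^2w\ge c\,(pL^2)^{1/4}N^{-3/4}.$$

It remains to check that $f_U\in\mathscr U_L$. Divide the cells into $\lfloor L/2\rfloor$ groups, each of at most $6M/L$ consecutive cells. On a group write $f_U=h_++(\phi-h_-)$, where $h_+$ accumulates the rises of the teeth from the left end of the group and $h_-$ accumulates their falls. Both functions are nondecreasing and at most $12aM/L=0.03<\phi(2)$. So on each group $f_U$ is the sum of a nondecreasing and a nonincreasing function, both nonnegative.

Attach $\phi1_{(-\infty,1)}$ to the nonincreasing function of the first group. Share $\phi1_{(2,\infty)}$ between the two functions of the last group, in proportion to their values at $2$. This writes $f_U$ as a sum of at most $L$ nonnegative unimodal functions. In all cases $V(f_U)\le1+4Ma\le K$, so {\it C2} holds. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{labels}.} The level sets of a unimodal function $h\ge0$ are nested intervals. Hence, for $|z|\le\delta$,
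$$\|h-\tau_zh\|_1\le2\int_0^\infty\min(\delta,|\{h>s\}|)\,ds=2\sup_{|I|=\delta}h(I).$$
Taking $h=\pi_tf_t\le f$ gives $\omega^{\rm lab}(\delta)\le2L\sup_{|I|=\delta}f(I)$. For $\delta=\|\widehat\beta-\beta\|$, inequality (\ref{interval}) applied to half-lines bounds this supremum by $C\sqrt{p\log N/N}$. Since also $\omega^{\rm lab}\le2$, the upper bound follows.

For the lower bound, cut $\phi$ into $L$ intervals of equal mass. The pieces are unimodal, and at least $cL$ of them have an endpoint in $[-1,1]$. Shifting such a piece by $\delta\le1$ away from that endpoint uncovers mass at least $\min\{1/L,\phi(2)\delta\}$. So $\omega^{\rm lab}(\delta)\ge c\min(1,L\delta)$. Now apply (\ref{assouad}) with $a=0$. $\Box$

\medskip
\noind{\it Proof of Theorem \ref{location}.} Put $X_i=-1$ for $n<i\le2n$ and $X_i=1$ otherwise. Since $f$ is even, the responses $X_iY_i$ follow (\ref{model}) with slope $\mu$ and error density $f$. Apply Step 1 alone. The proof of Theorem \ref{local} up to (\ref{paired}) holds for this design. For a survivor at distance $\delta$ from $\mu$, it gives a density $g$ with $d(f,g)\le\zeta_N$ and $H^2(g,\tau_{2\delta}g)\le C\log N/N$. Lemma \ref{unimodal} yields the upper bound.

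For the lower bound, use the even densities $f_U(|x|)$, with the parameters chosen above for $L=1$. Generate independent fair signs $X_i$. The pairs $(X_i,X_iY_i)$ determine the data and follow (\ref{model}) with $p=1$. Part (a) of the proof of Theorem \ref{main}(ii) applies to each cell and to its mirror image, and only the constants change. Part (b) uses only that the covariates have mean $0$ and variance $1$. So (\ref{teethloss}) and (\ref{assouad}) give the bound $cN^{-5/6}$. $\Box$

\section*{References}
\begin{description}\itemsep0pt
\item Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} 207, 425--517.
\item Bickel, P. J. (1982). On adaptive estimation. {\it Ann. Statist.} 10, 647--671.
\item Birg\'e, L. (1984). Sur un th\'eor\`eme de minimax et son application aux tests. {\it Probab. Math. Statist.} 3, 259--282.
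\item Birg\'e, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. {\it Ann. Statist.} 15, 995--1012.
\item Birg\'e, L. and Massart, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. {\it Bernoulli} 4, 329--375.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. {\it ESAIM Probab. Stat.} 9, 323--375.
\item Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.
\item Donoho, D. L. (1988). One-sided inference about functionals of a density. {\it Ann. Statist.} 16, 1390--1420.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} 19, 633--667.
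\item Fan, K. (1953). Minimax theorems. {\it Proc. Natl. Acad. Sci. USA} 39, 42--47.
\item Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. {\it Conference on Learning Theory}.
\item Huber, P. J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} 35, 73--101.
\item Ibragimov, I. A. (1956). On the composition of unimodal distributions. {\it Theory Probab. Appl.} 1, 255--260.
\item Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. {\it Conference on Learning Theory}.
\item Le Cam, L. (1986). {\it Asymptotic Methods in Statistical Decision Theory}. Springer.
\item Lepski, O. V. and Spokoiny, V. G. (1999). Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. {\it Bernoulli} 5, 333--358.
\item Lin, L., Dong, P., Song, Y. and Zhu, L. (2014). Upper expectation parametric regression. arXiv:1412.3000.
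\item Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. {\it Random Structures Algorithms} 30, 307--358.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. {\it Electron. Commun. Probab.} 18, no. 82.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. {\it Ann. Statist.} 3, 267--284.
\end{description}

\end{document}
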